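\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{A short proof of the variational representation for
Wiener functionals with integrable exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\CM}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
Hariya extended the Bou\'e--Dupuis representation of $\log\ex[e^{F(W)}]$
to real-valued Wiener functionals $F$ with $e^{F}\in L^{1}$ and
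$F_{-}\in L^{1+\delta}$ for some $\delta>0$. We give a short proof that
needs only $e^{F}\in L^{1}$. It runs the optimal drift with a delay, which
is shortened each time the resulting error reaches a prescribed level, and
then completes a square. The integrability assumption in Hariya's version
of Pr\'ekopa's theorem can be dropped as a consequence.
\end{abstract}

\section{Introduction and main results}

For a $d$-dimensional Brownian motion $W$ on $[0,1]$ and a bounded
measurable functional $F$ of its path, the formula of Bou\'e and Dupuis
\cite{bd} reads
\begin{equation}\label{vr}
 \log\ex\bigl[e^{F(W)}\bigr]
 =\sup_{v\in\A}\ex\left[F\left(W+\int_0^{\cdot}v_s\,ds\right)
 -\frac12\int_0^1|v_s|^2\,ds\right],
\end{equation}
where $\A$ is the class of square-integrable drifts adapted to $W$.
\"Ust\"unel \cite{ust} and Hariya \cite{har} extended it to classes of
functionals unbounded in both directions. The difficulty lies in the upper
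bound on $\log\ex[e^{F(W)}]$. There is an optimal feedback $u$, F\"ollmer's
drift \cite{fol}, but in general it is merely measurable, and nothing
guarantees that $dX_t=dW_t+u_t(X)\,dt$ has a solution adapted to $W$.

The usual remedy is to smooth $F$. Following Zhang \cite{zha}, the proof in
\cite{har} passes to cylindrical functionals and applies the Clark--Ocone
formula; it then approximates the resulting drifts by simple ones. The
simplest proof we know of is that of Hariya and Watanabe \cite{hw}, built
on Lehec \cite{leh}. It approximates $e^F$ by smooth cylindrical densities
in a weighted $L^2$-space. These densities are realized by drifts through
the Clark--Ocone formula, a Lipschitz estimate and the Yamada--Watanabe
theorem, and the proof concludes with F\"ollmer's entropy identity and
uniform integrability. Closest to our argument is that of K.~Hartmann
\cite[Theorems~3 and~5]{hart}, who does not smooth $F$. He truncates the
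density from above and below, stops its drift, truncates the drift and
finally delays it by a constant time, passing to the limit at each stage.

We also use a delay, but let it shrink along the path. The delayed drift
then stays within a prescribed $L^2([0,1])$-distance of $u$ on
\emph{almost every path}, and not just on average. This one approximation
suffices: for $F$ bounded from above, the upper bound is read off from the
identity \eqref{square} below, with no limit of expectations to justify.
Smoothing, Malliavin calculus and relative entropy are not needed, and the
negative part of $F$ never has to be estimated.

To state the results, let $\W$ be the space of continuous paths
$w:[0,1]\to\R^d$ with $w(0)=0$, with the uniform norm and its Borel
$\sigma$-field. Let $\pr$ be the Wiener measure, $W$ the coordinate process
and $\{\calF_t\}$ its augmented natural filtration. For an $\R^d$-valued
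process $v$, define the random variables
\[
 \|v\|_t:=\left(\int_0^t|v_s|^2\,ds\right)^{1/2},\qquad \|v\|:=\|v\|_1 .
\]
The class $\A$ consists of the $\{\calF_t\}$-progressively measurable $v$
with $\ex[\|v\|^2]<\infty$.

\begin{thm}\label{main}
Let $F:\W\to\R$ be measurable with $\ex[e^{F(W)}]<\infty$. Then every
expectation on the right-hand side of \eqref{vr} is well defined in
$[-\infty,\infty)$, and \eqref{vr} holds.
\end{thm}

Let $\CM\subset\W$ be the Cameron--Martin space of absolutely continuous
paths $h$ with $|h|_{\CM}:=\|\dot h\|<\infty$.

\begin{thm}\label{prekopa}
Let $\Lambda$ be a convex subset of a real vector space, and let
$G:\W\times\Lambda\to\R$ be measurable in its first variable. Suppose that
\begin{equation}\label{conc}
\begin{split}
 &G\bigl(\theta w_1+(1-\theta)w_2,\theta\lambda_1+(1-\theta)\lambda_2\bigr)\\
 &\quad\ge\theta G(w_1,\lambda_1)+(1-\theta)G(w_2,\lambda_2)
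 -\tfrac12\theta(1-\theta)|w_1-w_2|_{\CM}^2
\end{split}
\end{equation}
whenever $w_1-w_2\in\CM$, $\lambda_1,\lambda_2\in\Lambda$ and
$0\le\theta\le1$. Then
$g(\lambda):=\log\ex[e^{G(W,\lambda)}]\in(-\infty,\infty]$ is concave on
$\Lambda$.
\end{thm}

\begin{rem}
(1) Theorems~1.1 and~1.2 of \cite{har} are these two statements under the
extra assumption that the negative part of $F$, respectively of each
$G(\cdot,\lambda)$, lies in $L^{1+\delta}(\pr)$ for some $\delta>0$.
For the representation, \cite{hw} lowers the exponent to $1$. Whether the
assumption can be dropped is left open in \cite[Remark~2.4\,(2)]{har} and
again in \cite[Remark~2.3\,(1)]{hw}.

\noindent
(2) The proofs in \cite{har,hart,hw} produce bounded drifts, which are not
enough for Theorem~\ref{main}. For $F(w)=-\exp(|w(1)|^2)$ the left-hand
side of \eqref{vr} is finite, while every bounded drift gives $-\infty$ on
the right.
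\end{rem}

Section~\ref{s2} contains the proof of Theorem~\ref{main}. The two bounds
occupy Subsections~\ref{sslower} and~\ref{ssupper}, and the delayed drift is
constructed in Subsection~\ref{sskey}. Theorem~\ref{prekopa} is deduced in
Section~\ref{s3}. Throughout, $a\wedge b=\min\{a,b\}$.

\section{Proof of Theorem~\ref{main}}\label{s2}

For a progressively measurable $v$ with $\|v\|<\infty$ a.s., write
\[
 T^v:=W+\int_0^{\cdot}v_s\,ds,\qquad
 \E^v_t:=\exp\left(\int_0^tv_s\cdot dW_s-\frac12\|v\|_t^2\right).
\]
We view $T^v$ as a map from $\W$ to $\W$, equal to the identity where
$\|v\|=\infty$. If $\ex[\E^v_1]=1$, then $\pr^v:=\E^v_1\cdot\pr$ is a
probability measure equivalent to $\pr$, with expectation $\ex^v$.
Besides basic It\^o calculus, we use three textbook facts.
\begin{itemize}
\item \emph{Girsanov's theorem and Novikov's criterion}
\cite[Theorem~3.5.1, Corollary~3.5.13]{ks}. If $\ex[\E^v_1]=1$, then
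$T^{-v}$ is an $\{\calF_t\}$-Brownian motion under $\pr^v$. If $\|v\|$ is
bounded by a constant, then $\ex[\E_1^v]=1$; this holds for a Brownian
motion on any filtered probability space.

\item \emph{Martingale representation} \cite[Section~V.3]{ry}. A bounded
$\{\calF_t\}$-martingale under $\pr$ has a version of the form
$c+\int_0^{\cdot}a_s\cdot dW_s$, with $c\in\R$ and $a\in\A$ predictable.

\item \emph{Regular conditional probabilities} \cite[Theorem~5.3.19]{ks}.
Let $m$ be a Borel probability measure on a Polish space and $\Phi$ a Borel
map into a Polish space. There is a regular conditional probability
$m_y=m(\,\cdot\mid\Phi=y)$, and $m_y(\Phi=y)=1$ for
$m\circ\Phi^{-1}$-a.e.\ $y$.
\end{itemize}

We call a process $u$ \emph{nonanticipative} if it is Borel on
$[0,1]\times\W$ and $u_t(w)=u_t(w(\cdot\wedge t))$ for all $t$ and $w$.
Such a process is progressively measurable. Every predictable process is
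indistinguishable from a nonanticipative one: this is clear for indicators
of predictable rectangles, and the monotone class theorem gives the rest.

\subsection{Proof of the lower bound}\label{sslower}

\begin{prop}\label{lower}
Let $F:\W\to\R$ be measurable with $Z:=\ex[e^{F(W)}]<\infty$, and let
$v\in\A$. Then the positive part of $F(T^v)$ is integrable, and
\[
 \ex\left[F(T^v)-\tfrac12\|v\|^2\right]\le\log Z .
\]
\end{prop}

\begin{proof}
Set $\xi:=F(T^v)-\int_0^1v_s\cdot dW_s-\frac12\|v\|^2$ and
$v^n_t:=v_t\mathbf 1_{\{\|v\|_t<n\}}$. Since $\|v^n\|\le n$, the process
$T^{v^n}$ is a Brownian motion under $\pr^{-v^n}$. Since $v^n=v$ on
$\{\|v\|<n\}$,
\[
 \ex\bigl[e^{\xi}\mathbf 1_{\{\|v\|<n\}}\bigr]
 \le\ex\bigl[e^{F(T^{v^n})}\E^{-v^n}_1\bigr]=Z .
\]
Letting $n\to\infty$ gives $\ex[e^\xi]\le Z$. So the positive part of $\xi$
is integrable, and $\ex[\xi]\le\log Z$ by Jensen's inequality. Both claims
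follow, because $\|v\|^2$ is integrable and $\int_0^1v_s\cdot dW_s$ is
integrable with mean zero.
\end{proof}

\subsection{Proof of the upper bound}\label{ssupper}

The following lemma is proved in Subsection~\ref{sskey}. It says that after
a uniformly small change, any feedback becomes a nonanticipative function
of the driving noise.

\begin{lem}\label{key}
Let $u$ be nonanticipative with $\|u\|<\infty$ a.s., and let $\ve>0$.
There exist nonanticipative processes $b$ and $v$ such that
\begin{align}
 \|u-b\|^2&\le\ve &&\pr\text{-a.s.},\label{close}\\
 b_t(w)&=v_t\bigl(T^{-b}(w)\bigr) &&dt\otimes\pr\text{-a.e.}\label{factor}
\end{align}
\end{lem}

\begin{prop}\label{upper}
Let $F:\W\to\R$ be measurable and bounded from above by a constant $K$, and
set $Z:=\ex[e^{F(W)}]$. For each $\ve>0$ there exists $v\in\A$ with
\[
 \ex\left[F(T^v)-\tfrac12\|v\|^2\right]\ge\log Z-\ve/2 .
\]
\end{prop}

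\begin{proof}
Write $M_t:=\ex[e^{F(W)}\mid\calF_t]=Z+\int_0^ta_s\cdot dW_s$. A continuous
nonnegative martingale is absorbed at zero and $M_1>0$, so $\min_tM_t>0$
a.s. Hence $u:=a/M$, which we take nonanticipative, satisfies
$\|u\|<\infty$ a.s.\ and $M=Z\E^u$. Let $b$ and $v$ be given by
Lemma~\ref{key}.

As $\ex[\E^u_1]=1$, the process $T^{-u}$ is a Brownian motion under $\pr^u$.
By \eqref{close} and Novikov's criterion,
\[
 \ex[\E^b_1]=\ex^u\bigl[\E^b_1/\E^u_1\bigr]
 =\ex^u\left[\exp\left(\int_0^1(b_s-u_s)\cdot dT^{-u}_s
 -\frac12\|b-u\|^2\right)\right]=1 .
\]
Thus, under $\pr^b$, the process $B:=T^{-b}$ is a Brownian motion and
$N:=\int_0^{\cdot}u_s\cdot dB_s$ is a local martingale. Substituting
$dW=dB+b\,dt$ in $M=Z\E^u$ and completing the square, we obtain
\begin{equation}\label{square}
 \log M_t-\tfrac12\|b\|_t^2=\log Z+N_t-\tfrac12\|u-b\|_t^2,
 \qquad 0\le t\le1 .
\end{equation}
The left-hand side is at most $K$, so $N\le C:=K-\log Z+\ve/2$ by
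\eqref{close}. The nonnegative local martingale $C-N$ is a supermartingale,
whence $\ex^b[N_1]\ge0$. Taking $t=1$ in \eqref{square} now gives
\begin{equation}\label{weak}
 \ex^b\left[F(W)-\tfrac12\|b\|^2\right]\ge\log Z-\ve/2 .
\end{equation}

By \eqref{factor}, $W=T^v(B)$ and $\|b\|=\|v(B)\|$ a.s. Since $B$ has law
$\pr$ under $\pr^b$, the left-hand side of \eqref{weak} equals
$\ex[F(T^v)-\frac12\|v\|^2]$. This is the required inequality. Together
with $F\le K$ it yields $\ex[\|v\|^2]\le2C$, so $v\in\A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{lower}, the supremum in \eqref{vr} is well defined and
at most $\log\ex[e^{F(W)}]$. By Proposition~\ref{upper} applied to
$F\wedge K\le F$, it is at least $\log\ex[e^{F(W)\wedge K}]$ for every $K$.
Let $K\to\infty$ and use monotone convergence.
\end{proof}

\subsection{Proof of Lemma~\ref{key}}\label{sskey}

\emph{Construction of $b$.} Put $u_t:=0$ for $t<0$. Translations are
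continuous in $L^2(\R;\R^d)$, so $\int_0^1|u_s-u_{s-\delta}|^2ds\to0$
a.s.\ as $\delta\downarrow0$. We may therefore choose numbers $\delta_n>0$,
$n\ge1$, such that
\[
 D^n_t:=\int_0^t|u_s-u_{s-\delta_n}|^2\,ds
 \quad\text{satisfies}\quad
 \pr\bigl(D^n_1\ge2^{-n}\ve\bigr)\le 1/n .
\]
The Borel set $\Omega:=\{\|u\|<\infty\}\cap\bigcup_n\{D^n_1<2^{-n}\ve\}$
then has probability one. At each time we use the first delay whose
allowance $2^{-n}\ve$ is not yet spent:
\[
 \nu_t:=\inf\{n\ge1:\ D^n_t<2^{-n}\ve\},\qquad
 b_t:=\sum_{n\ge1}\mathbf 1_{\{\nu_t=n\}}\,u_{t-\delta_n}.
\]
Both $\nu$ and $b$ are nonanticipative. On $\Omega$ every $D^n$ is
continuous and nondecreasing, so $\nu$ is finite, nondecreasing, and
constant on a right neighborhood of each $t<1$. Moreover, on $\Omega$,
\[
 \|u-b\|^2=\sum_{n\ge1}\int_0^1\mathbf 1_{\{\nu_t=n\}}\,dD^n_t
 \le\sum_{n\ge1}\int_0^1\mathbf 1_{\{D^n_t<2^{-n}\ve\}}\,dD^n_t
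 \le\sum_{n\ge1}2^{-n}\ve=\ve,
\]
which is \eqref{close}.

\medskip\noindent
\emph{The noise determines the path.} Set $B:=T^{-b}$. We claim that for
$w,w'\in\Omega$ and $0\le t\le1$,
\begin{equation}\label{inj}
 B(w)=B(w')\text{ on }[0,t]\quad\Longrightarrow\quad w=w'\text{ on }[0,t].
\end{equation}
Let $s\in[0,t]$ be maximal with $w=w'$ on $[0,s]$, and suppose that $s<t$.
Then $b(w)=b(w')$ on $[0,s]$, and $\nu_s(w)=\nu_s(w')=:n$. Choose
$0<\eta<\delta_n\wedge(t-s)$ such that $\nu(w)=\nu(w')=n$ on $[s,s+\eta]$.
For $r$ in this interval we have $r-\delta_n<s$, so
\[
 b_r(w)=u_{r-\delta_n}(w)=u_{r-\delta_n}(w')=b_r(w').
\]
Since $w=B(w)+\int_0^{\cdot}b_r(w)\,dr$, and likewise for $w'$, the two
paths agree on $[0,s+\eta]$. This contradicts the maximality of $s$.

\medskip\noindent
\emph{Construction of $v$.} Let $\Phi(t,w):=(t,B(w)(\cdot\wedge t))$, a
Borel map of $[0,1]\times\W$ into itself. By \eqref{inj}, the
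nonanticipative process $b$ is constant on each set
$\{\Phi=y\}\cap([0,1]\times\Omega)$. To express this constant as a Borel
function of $y$, condition $m:=dt\otimes\pr$ on $\Phi$ and put
$\varphi(y):=\int b\,dm_y$, or $0$ if $b$ is not $m_y$-integrable. For
$m\circ\Phi^{-1}$-a.e.\ $y$, the measure $m_y$ is carried by the set above.
Hence $b=\varphi\circ\Phi$ holds $m$-a.e. The process
$v_t(w):=\varphi(t,w(\cdot\wedge t))$ is nonanticipative and satisfies
\eqref{factor}. \qed

\begin{rem}
(1) Several ingredients above are borrowed. Proposition~\ref{lower} is the
classical Girsanov argument of \cite[Proposition~1]{leh}, written without
entropy; a similar localization is combined with H\"older's inequality in
\cite{chk}. The process $u$ is F\"ollmer's drift, and \eqref{square} is the
usual verification identity of stochastic control. For a constant delay,
the injectivity argument appears in Step~6 of the proof of
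\cite[Theorem~3]{hart}. Conditioning on the noise to turn uniqueness into
measurability is an idea of Yamada and Watanabe; see
\cite[Section~5.3.D]{ks}. What we add is the variable delay
$\delta_{\nu_t}$, the pathwise bound \eqref{close} that it yields, and the
use of this bound to make $N$ bounded from above.

\noindent
(2) The proof also covers the time interval $[0,\infty)$ considered in
\cite{hw}. Replace the terminal time $1$ by $\infty$, give $\W$ the
topology of locally uniform convergence, and take
$m=e^{-t}dt\otimes\pr$. The stochastic integrals converge at infinity
because their integrands are a.s.\ in $L^2([0,\infty))$. The exponential
martingales used have strictly positive terminal values of mean one, so
Girsanov's theorem applies on the whole half-line.
\end{rem}

\section{Pr\'ekopa's theorem on Wiener space}\label{s3}

The deduction is that of \cite[Subsection~3.1]{har}, now based on
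Propositions~\ref{lower} and~\ref{upper}.

\begin{proof}[Proof of Theorem~\ref{prekopa}]
Let $\lambda=\theta_1\lambda_1+\theta_2\lambda_2$ with
$\lambda_i\in\Lambda$, $\theta_i>0$ and $\theta_1+\theta_2=1$. We may assume
that $g(\lambda)<\infty$. Fix $K,\ve>0$. For $i=1,2$, let $v^i\in\A$ be
given by Proposition~\ref{upper} for $F_i:=G(\cdot,\lambda_i)\wedge K$, and
put $v:=\theta_1v^1+\theta_2v^2\in\A$. Almost surely,
$T^v=\theta_1T^{v^1}+\theta_2T^{v^2}$ and
\[
 \|v\|^2+\theta_1\theta_2\bigl|T^{v^1}-T^{v^2}\bigr|_{\CM}^2
 =\theta_1\|v^1\|^2+\theta_2\|v^2\|^2 .
\]
Therefore \eqref{conc} gives
\[
 G(T^v,\lambda)-\tfrac12\|v\|^2
 \ge\sum_{i=1}^2\theta_i\left(F_i(T^{v^i})-\tfrac12\|v^i\|^2\right)
 \quad\text{a.s.}
\]
Taking expectations and applying Proposition~\ref{lower} on the left, we get
\[
 g(\lambda)\ge\sum_{i=1}^2\theta_i
 \log\ex\bigl[e^{G(W,\lambda_i)\wedge K}\bigr]-\ve/2 .
\]
Letting $\ve\downarrow0$ and $K\to\infty$ yields
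$g(\lambda)\ge\theta_1g(\lambda_1)+\theta_2g(\lambda_2)$.
\end{proof}

\end{document}
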